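# Limits of Bootstrapping Diffusion: A Sharp Noise Threshold for Learning from Randomly Masked Views

Claude

*Autonomous unpublished manuscript*

## Abstract

Complete training images are often scarce, while occluded ones are plentiful. Bootstrapping diffusion (Ma, 2025) trains one denoiser for each of $I$ partial views and leaves what they miss to a residual denoiser. We ask how small any method can make this remainder.

Our data have $m$ sites over an alphabet of size $Q$, and their law is within KL divergence $D\ge1$ of a known baseline. Each view is the exact marginal on an independent random mask that keeps each site with probability $\alpha$. The loss is the denoising error integrated over noise levels above $\sigma$. An explicit exponent $\beta$, increasing in $\sigma$ and $\alpha$, governs the minimax loss. If $\beta<1$, the loss is of order $D$. If $\beta$ is a positive integer, it is of order $DI^{-\beta}$, with constants independent of $m$ and $Q$. For all other $\beta>1$, the same rate holds up to a factor $O(m\log Q+\log I)$.

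The upper bounds use no complete samples. The lower bounds allow $N$ complete samples and assume $m\gtrsim D\log I+\log(N+2)$. The results are information-theoretic, and the estimators are not claimed to be efficient.

## 1 Introduction

Many image and video collections are partly covered by logos, captions or watermarks. If a source covers the same locations in every image, even an unlimited supply of its images reveals only one marginal of the data distribution.

Ma (2025) calls such a source a partial view. His method, bootstrapping diffusion, trains a denoiser for each view, combines these denoisers, and fits a residual on a few complete samples. He argues that the difficulty of the last step is proportional to the KL divergence that the views fail to capture. His bounds do not say how this divergence depends on the views. Since every view costs a dataset and a model, we ask how much $I$ views can capture when they are combined in the best possible way.

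Finitely many views do not identify a general distribution. A denoiser, however, needs only the noisy distribution. We show that random views determine it approximately above a critical noise level, and that in the worst case they fail below that level.

Let $\eta\in(0,1)$ be the KL contraction coefficient of Gaussian noise of level $\sigma$ at one site, and let $\beta=\log\eta/\log\alpha$. Suppose that the views are exact marginals on independent random masks, that $D\ge1$ and $I\ge2$, and that $m\ge C(D\log I+\log(N+2))$. The minimax error then obeys the following bounds. The constants depend only on $\alpha$ and on the ratio of $\sigma$ to the diameter of the alphabet.

| Noise level | Lower bound, with $N$ complete samples | Upper bound, with none |
|---|---|---|
| $\beta<1$ | $cD$ | $D$ |
| $\beta=1,2,3,\dots$ | $cDI^{-\beta}$ | $CDI^{-\beta}$ |
| other $\beta>1$ | $cDI^{-\beta}$ | $C(m\log Q+\log I)DI^{-\beta}$ |

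Thus the decay exponent jumps from $0$ to $1$ at the threshold $\eta=\alpha$. Our contributions are these.

- We give a staged projection algorithm that attains the integer rates. For every law on a finite alphabet and every $\beta\ge1$, a number of exact random views independent of the dimension gives any prescribed expected error per site.
- We prove an information inequality for exchangeable random vectors, which gives the non-integer exponents up to the factor in the table.
- We prove the lower bounds for all learners, and hence for every architecture and regularizer in bootstrapping diffusion.
- We show that about $\log_2m$ masks fixed before the data law can leave an error of order $m$ at any given noise level, when there are no complete samples.

## 2 Related Work

Generative models have been trained from incomplete measurements by Bora et al. (2018), Daras et al. (2023) and Kawar et al. (2023). There the operator is drawn afresh for each sample, and the guarantees concern identifiability or the training objective. The closest work on the number of operators is Tachella et al. (2023). They observe that finitely many incomplete operators cannot identify an arbitrary distribution, and they give necessary conditions and sufficient conditions for identifying a low-dimensional support.

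We assume no low-dimensional structure and measure approximate recovery as a function of the noise level and the number of views. To our knowledge, the resulting rates, the staged algorithm and Lemma 9 are new. Several ingredients are not:

- The first stage of the algorithm is iterative proportional fitting. Its analysis by a telescoping KL divergence is standard (Csiszár, 1975; Altschuler et al., 2017). That literature, including Eckstein and Lakhal (2025), studies convergence for a given set of constraints, whereas we need accuracy on marginals that were never supplied. We pass to those by the usual online-to-batch averaging.
- The comparison of noise with erasure is due to Samorodnitsky (2016) and Polyanskiy and Wu (2017).
- Our constructions in Theorems 4 and 5 use the coset codes of Ozarow and Wyner (1984). The condition $\eta\le\alpha$ is the "less noisy" condition under which secrecy capacity vanishes (Csiszár and Körner, 1978).
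- Lemma 9 is modeled on the inequality $\Pr_{\alpha^b}(A)\le\Pr_\alpha(A)^b$ for increasing events and $b\ge1$ (Grimmett, 1999, Chapter 2).

## 3 Preliminary

### 3.1 Diffusion models

Let $X\sim p$ and $Y_s=X+sW$, where $W$ is standard Gaussian. Write $p^s$ for the law of $Y_s$ and $f_p(y,s)=\mathbb E[X\mid Y_s=y]$ for the denoiser of $p$. The error of a denoiser $f$ above noise level $\sigma>0$ is

$$\mathcal E_\sigma(f;p)=\int_\sigma^\infty\mathbb E\|f(Y_s,s)-f_p(Y_s,s)\|^2\,\frac{ds}{s^3}.$$

By Tweedie's formula, this is the weighted score error of Ma (2025, Section 5.1), stopped at $\sigma$. For finitely supported laws $p$ and $g$, the mismatched estimation identity (Verdú, 2010) states that

$$\mathcal E_\sigma(f_g;p)=\mathrm{KL}(p^\sigma\|g^\sigma).\tag{1}$$

Both sides increase to $\mathrm{KL}(p\|g)$ as $\sigma\downarrow0$.

### 3.2 The contraction coefficient

**Assumption 1.** A sample has $m$ sites, which may be pixels or patches. Each site takes values in a finite subset $\mathcal X$ of a Euclidean space, with $Q\ge2$ elements and diameter $2U$.

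For a standard normal variable $\xi$ and $\alpha\in(0,1)$, define

$$\eta=\mathbb E\tanh^2\!\Big(\frac{U^2}{\sigma^2}+\frac U\sigma\xi\Big),\qquad \beta=\frac{\log\eta}{\log\alpha}.$$

The number $1-\eta$ is the minimum mean squared error for a uniform sign sent with amplitude $U$ through noise of level $\sigma$. So $\eta$ decreases from $1$ to $0$ as $\sigma$ grows, and $\beta$ increases from $0$ to $\infty$.

### 3.3 Notation and additional assumptions

A *$u$-mask* is a random set that contains each site independently with probability $u$. We write $p_S$ for the marginal of $p$ on $S$, $H$ for entropy, and $\mathrm{MI}$ for mutual information. Logarithms are natural. Information quantities are always conditioned on the masks and then averaged over them.

**Assumption 2.** The learner knows a baseline law $q$ on $\mathcal X^m$ with $\mathrm{KL}(p\|q)\le D$, where $D\ge1$. After $p$ is fixed, independent $\alpha$-masks $S_1,\dots,S_I$ are drawn, with $I\ge1$. The learner receives the masks, the exact marginals $p_{S_1},\dots,p_{S_I}$, and $N\ge0$ independent complete samples from $p$.

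Exact marginals represent unlimited partial data. Knowing them is equivalent to knowing the exact view denoisers.

The baseline represents whatever was learned beforehand. For example, stacking the denoisers of disjoint patches gives $f_q$, where $q$ is the product of the patch marginals. By (1), $D$ then bounds the integrated residual variance of bootstrapping diffusion. With no prior knowledge, one can take $q$ uniform, and $\mathrm{KL}(p\|q)\le m\log Q$ holds for every $p$.

The minimax error is

$$\mathcal M(I,N)=\sup_q\ \inf_{\hat f}\ \sup_{p:\,\mathrm{KL}(p\|q)\le D}\mathbb E\,\mathcal E_\sigma(\hat f;p),$$

where $\hat f$ ranges over all learners. Choosing $\hat f=f_q$ shows that $\mathcal M(I,N)\le D$.

## 4 Staged Projection

For $u\in(0,1]$ and a $u$-mask $R$, define

$$K_u(p,g)=\mathbb E_R\,\mathrm{KL}(p_R\|g_R).$$

Our algorithm changes the current model as little as possible to match each new view. In the first stage, change is measured by $K_1=\mathrm{KL}$. The averaged model is then accurate on a fresh $\alpha$-mask, which means that its $K_\alpha$ error is small.

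Its full KL error may still be large. The second stage therefore measures change by $K_\alpha$, so that it starts from a small error. It produces a model with a much smaller $K_{\alpha^2}$ error, and the later stages continue in the same way.

**Algorithm 1 (Staged projection).** The inputs are $q$, the $I$ views, and a number of stages $k\ge1$.

1. Set $n=\lfloor I/k\rfloor$ and $g=q$.
2. For $u=1,\alpha,\dots,\alpha^{k-1}$:
   - Set $g_0=g$.
   - For $j=1,\dots,n$, take the next unused mask $S$. Let $g_j$ minimize $K_u(h,g_{j-1})$ over all laws $h$ with $h_S=p_S$.
   - Set $g=(g_0+\dots+g_n)/(n+1)$.
3. Return $\hat p=g$ and its denoiser $f_{\hat p}$.

## 5 Theoretical Analysis

Subsections 5.1 and 5.2 give the upper bounds, and Subsection 5.3 gives the lower bounds. These use Assumptions 1 and 2. Subsection 5.4 considers deterministic masks, and Subsection 5.5 returns to the residual denoiser.

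### 5.1 Error bound for integer exponents

**Theorem 1.** Algorithm 1 satisfies

$$\mathbb E\,K_{\alpha^k}(p,\hat p)\le\frac D{(\lfloor I/k\rfloor+1)^k}\le D\Big(\frac kI\Big)^k.$$

If $k\le\beta$, the same bounds hold for $\mathbb E\,\mathcal E_\sigma(f_{\hat p};p)$.

*Proof.* See Appendix B. ∎

With the uniform baseline, $I\ge k(\varepsilon^{-1}\log Q)^{1/k}$ views therefore give expected error at most $\varepsilon$ per site, for every $p$ and every $m$.

When $k=1$, errors in the view models do not accumulate. Suppose that each $p_S$ is replaced by an estimate $\tilde p_S$, trained on its own independent data, with $\mathbb E\,\mathrm{KL}(p_S\|\tilde p_S)\le\delta$. If $q$ and the estimates have full support, the bound becomes $D/(I+1)+\delta$. This is also proved in Appendix B.

### 5.2 Error bound for non-integer exponents

Theorem 1 gives the exponent $\lfloor\beta\rfloor$ with no dependence on dimension. The full exponent can be reached at the cost of an extra factor.

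**Theorem 2.** Suppose that $\beta>1$ is not an integer and that $I\ge2$. Put $k=\lfloor\beta\rfloor$, $J=\lfloor I/2\rfloor$ and $L=\lceil\log_2(Q^mJ^\beta)\rceil$. Then

$$\mathcal M(I,0)\le3k^kL\,D\,J^{-\beta}.$$

If $p$ is also known to lie in a finite class $\mathcal P$, then $Q^m$ may be replaced by $2+\log|\mathcal P|$ in the definition of $L$.

*Proof.* See Appendix C. ∎

For a class of models described by a given number of bits, the extra factor is thus logarithmic in that number and in $I$.

### 5.3 Lower bounds for all learners

The exponent $\beta$ cannot be improved. A parity constraint on $d$ sites is visible in one view with probability $\alpha^d$, while a fraction of about $\eta^d$ of its information survives the noise. Taking $\alpha^d\approx1/I$ hides it from all the views and leaves an error of order $I^{-\beta}$.

**Theorem 3.** Put

$$d=\Big\lceil\frac{\log(2I)}{\log(1/\alpha)}\Big\rceil,\qquad m_0=\big\lceil8\max(1,\sigma^2/U^2)\log(4N+4)\big\rceil.$$

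If $m\ge m_0+dD$, then

$$\mathcal M(I,N)\ge\frac\eta{128}\,D\,(2I)^{-\beta}.$$

*Proof.* See Appendix D. ∎

This example suggests the rate $I^{-\beta}$ for $\beta<1$ as well. That rate is false, because the parities can be coded so that all the views agree exactly with the baseline.

**Theorem 4.** Suppose that $\beta<1$. There are $c,C>0$, depending only on $\alpha$ and $\sigma/U$, such that

$$\mathcal M(I,N)\ge cD$$

whenever $D\le cm$ and $m\ge C\log(I+N+1)$. The baseline can be taken to have independent sites.

*Proof.* See Appendix E. ∎

Both proofs use only that the masks are independent of the data and that $\Pr(T\subseteq S_i)\le\alpha^{|T|}$ for every set $T$. Any masks with at most $\alpha m$ sites satisfy this after a uniformly random permutation of the sites. Permuting the hard instance instead shows that no such design, chosen before $q$ and $p$, avoids these bounds.

### 5.4 Masks fixed before the data law

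Theorem 1 holds for each $p$, on average over the masks. No fixed set of masks gives the same guarantee for all $p$ in high dimension.

**Theorem 5.** Under Assumption 1, for every $\alpha\in(0,1)$ and $\sigma>0$ there is $c=c(\alpha,\sigma/U)>0$ with the following property. Let $S_1,\dots,S_I$ be deterministic sets with $|S_i|\le\alpha m$ and $2\le2^I\le cm$. Then there is a baseline $q$ such that every learner with exact views and no complete samples has expected error at least $cm$ for some $p$ with $\mathrm{KL}(p\|q)\le m$.

*Proof.* See Appendix F. ∎

For $\beta\ge1$, random masks give error at most $m/(I+1)$ on the same class.

### 5.5 Consequences for the residual denoiser

If $\hat f$ is built from the baseline and the views, then $\mathcal E_\sigma(\hat f;p)$ is the integrated variance of the residual left to learn. Hence $\mathcal M(I,0)$ is the smallest worst-case residual that any first stage can leave. Above the threshold noise level, the residual can be made polynomially small in $I$. Once levels below the threshold are included, a constant fraction of $D$ can remain after exponentially many views.

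Under the conditions in the introduction, when $\beta<1$ or $\beta$ is an integer, $\mathcal M(I,N)$ and $\mathcal M(I,0)$ have the same order. A residual stage then improves the worst case by at most a constant factor, however it is regularized.

This is compatible with the generalization bounds of Ma (2025), which contain the bias and covering number of a network class. Any larger gain must come from such structure, since a bound on the residual variance alone does not provide it.

## 6 Conclusion and Future Work

For exact views on random masks of high-dimensional, finite-alphabet data, we located the noise level above which partial views suffice. We also found the minimax order of the error for $\beta<1$ and for integer $\beta$. For non-integer $\beta>1$, we do not know whether the factor $L$ in Theorem 2 is needed. Two other open questions are how estimation errors propagate through several stages, and when the projections, which act on laws with $Q^m$ atoms, can be computed efficiently.

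# Appendix

## A Auxiliary lemmas used in the proofs

Lemmas 6–8 are standard. We include their proofs for completeness.

**Lemma 6.** Let the data law $P$ have a finitely supported prior. Let $O$ be the learner's observation, and let $Y_\sigma$ be a noisy version of a fresh sample $X\sim P$. The smallest expected error of a learner is $\mathrm{MI}(P;Y_\sigma\mid O)$.

*Proof.* For each $s$, the quantities $\mathbb E\|f-f_P\|^2$ and $\mathbb E\|f-X\|^2$ differ by a constant independent of $f$. The optimal learner is therefore $\mathbb E[X\mid Y_s,O]$, which is the denoiser of $\bar p=\mathbb E[P\mid O]$. By (1), its expected error is $\mathbb E\,\mathrm{KL}(P^\sigma\|\bar p^\sigma)=\mathrm{MI}(P;Y_\sigma\mid O)$. ∎

**Lemma 7.** If $\eta\le u\le1$, then $\mathrm{KL}(p^\sigma\|g^\sigma)\le K_u(p,g)$ for all laws $p,g$ on $\mathcal X^m$.

*Proof.* First let $m=1$. The largest ratio of output KL divergence to input KL divergence is unchanged if both inputs are restricted to a common two-point support (Ordentlich and Polyanskiy, 2020, Theorem 1). Let $w_0,w_1$ be the output densities of two points, and put $w_a=(1-a)w_0+aw_1$.

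The output and input divergences are the Bregman divergences, in the variable $a$, of $\int w_a\log w_a$ and $a\log a+(1-a)\log(1-a)$. Their ratio is at most the largest ratio of second derivatives. At $a$, that ratio is

$$a(1-a)\int\frac{(w_1-w_0)^2}{w_a}=1-\int\frac{w_0w_1}{w_a}.$$

This is concave in $a$ and symmetric about $1/2$. Its value at $1/2$ is the second moment of the posterior mean of a uniform sign encoded by the two points. That moment increases with their distance, so it is at most $\eta$.

For general $m$, we may assume $p\ll g$. Replace the Gaussian channels, one site at a time, by erasure channels that keep the site with probability $u$. At site $e$, apply the chain rule with the other outputs first. Let $a,a'$ be the conditional laws of $X_e$ given those outputs, under $p$ and under $g$. The replacement changes only the last term, from at most $\eta\,\mathbb E\,\mathrm{KL}(a\|a')$ to $u\,\mathbb E\,\mathrm{KL}(a\|a')$. After all replacements, the divergence is $K_u(p,g)$. ∎

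For the lower bounds, identify two points of $\mathcal X$ at distance $2U$ with the signs $\pm1$. A *block of parity $v$* on a set $T$ of $d$ sites is uniform on $\{x\in\{\pm1\}^T:\prod_ex_e=v\}$.

**Lemma 8.** Every proper subset of such a block is uniform. The noisy block has density $1+v\tau_T$ with respect to the noisy uniform law, where $|\tau_T|\le1$ and $\mathbb E\tau_T^2=\eta^d$ under that law. If $v$ is uniform, its mutual information with the noisy block is at least $\eta^d/2$.

*Proof.* The clean block has density $1+v\prod_ex_e$ with respect to uniform signs, which gives the first claim. Conditioning on the noisy sites gives the second, with $\tau_T$ the product of the posterior means of the individual signs. The third follows from

$$\tfrac12(1+t)\log(1+t)+\tfrac12(1-t)\log(1-t)\ge t^2/2.\qquad∎$$

The last lemma compares copies seen through one common small mask with copies seen through independent larger masks.

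**Lemma 9.** Let $1<b<2$. Let $Z^0,Z^1,\dots$ be an exchangeable sequence of finite-valued random vectors, with coordinates indexed by a finite set $A$. Let $R$ be an $\alpha^b$-mask of $A$, let $S_0,S_1,\dots$ be $\alpha$-masks of $A$, and let $\Pi_t$ be Poisson with mean $t$. Take these independent of each other and of the vectors. Then

$$\int_0^\infty\mathrm{MI}\big(Z^0_R;Z^1_R,\dots,Z^{\Pi_t}_R\big)\frac{dt}{t^b}\le\int_0^\infty\mathrm{MI}\big(Z^0_{S_0};Z^1_{S_1},\dots,Z^{\Pi_t}_{S_{\Pi_t}}\big)\frac{dt}{t^b},$$

where the informations are also conditioned on $\Pi_t$.

*Proof.* **Step 1: a homogeneous potential.** Let $\nu$ be a finite measure on the subsets of $A$, with total mass $|\nu|$. Form a list $T_1,T_2,\dots$ containing each set $S$ an independent $\mathrm{Poisson}(\nu(S))$ number of times. Put $Z^\nu=(Z^i_{T_i})_i$ and define

$$C(\nu)=\mathbb E\Big[\sum_iH(Z^i_{T_i})-H(Z^\nu)\Big],\qquad\iota(S,\nu)=\mathrm{MI}(Z^0_S;Z^\nu),$$

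with entropies computed for a fixed list.

The derivative of a Poisson expectation with respect to its mean is the expected effect of adding one point. By exchangeability, this gives $\partial C/\partial\nu(S)=\iota(S,\nu)$. The list is nonempty with probability at most $|\nu|$, and $C(0)=0$. Hence

$$0\le\iota(S,\nu)\le H(Z^0)\min(1,|\nu|),\qquad0\le C(\nu)\le H(Z^0)\min(|\nu|,|\nu|^2).$$

Since $1<b<2$, the integrals

$$\Psi(\nu)=\int_0^\infty C(t\nu)\frac{dt}{t^{b+1}},\qquad\psi(S,\nu)=\int_0^\infty\iota(S,t\nu)\frac{dt}{t^b}$$

converge. By dominated convergence they are continuous, and $\partial\Psi/\partial\nu(S)=\psi(S,\nu)$. They are homogeneous in $\nu$ of degrees $b$ and $b-1$. Euler's identity gives $\sum_S\nu(S)\psi(S,\nu)=b\Psi(\nu)$.

Let $\mu$ be the law of an $\alpha$-mask, and let $\delta_R$ be the point mass at $R$. The lemma is now equivalent to

$$\mathbb E_R\Psi(\delta_R)\le\Psi(\mu).\tag{2}$$

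**Step 2: one coordinate.** Fix $e\in A$. Let $\nu_0$ be a probability measure on sets that omit $e$, and let $\nu_1$ be its image under $S\mapsto S\cup\{e\}$. Put $F(x)=\Psi(x\nu_1+(1-x)\nu_0)$. The chain rule for mutual information and the homogeneity of $\psi$ give, for $0<x\le1$,

$$\frac{F'(x)}{x^{b-1}}=\Delta\big(\nu_1+(x^{-1}-1)\nu_0\big),$$

where

$$\Delta(\nu)=\sum_S\nu_0(S)\int_0^\infty\mathrm{MI}(Z^0_e;Z^{t\nu}\mid Z^0_S)\frac{dt}{t^b}.$$

Increasing $\nu$ adds observations, so $\Delta$ is nondecreasing in $\nu$. Thus $F'(x)/x^{b-1}$ is nonincreasing, which means that $y\mapsto F(y^{1/b})$ is concave on $[0,1]$. At $y=\alpha^b$ we obtain

$$\Psi(\alpha\nu_1+(1-\alpha)\nu_0)\ge\alpha^b\Psi(\nu_1)+(1-\alpha^b)\Psi(\nu_0).\tag{3}$$

**Step 3: all coordinates.** Start from $\mu$ and apply (3) to each coordinate in turn. Each application fixes one coordinate as present, with weight $\alpha^b$, or absent, with weight $1-\alpha^b$. The unprocessed coordinates remain independent with parameter $\alpha$. At the end we obtain (2). ∎

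## B Proof of Theorem 1

We use the following result of Csiszár (1975). Let $\mathcal C$ be a closed convex set of laws on a finite set, containing a law with finite divergence from $g$. Then a minimizer $g^*$ of $\mathrm{KL}(\cdot\|g)$ over $\mathcal C$ exists, and

$$\mathrm{KL}(h\|g)\ge\mathrm{KL}(h\|g^*)+\mathrm{KL}(g^*\|g)\qquad\text{for all }h\in\mathcal C.$$

The divergence $K_u$ is the KL divergence between the outputs of an erasure channel. The image of $\{h:h_S=p_S\}$ under this channel is closed and convex, and it contains the image of $p$. So the result applies to every step of the algorithm. It also shows by induction that $p\ll g_j$ throughout.

Fix a stage and condition on its starting point $g_0$. If step $j$ uses the mask $S$, then

$$K_u(p,g_{j-1})-K_u(p,g_j)\ge K_u(g_j,g_{j-1})\ge\mathbb E_R\,\mathrm{KL}\big(p_{R\cap S}\,\|\,(g_{j-1})_{R\cap S}\big).$$

The second inequality uses data processing from $R$ to $R\cap S$, together with $(g_j)_S=p_S$.

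The mask $S$ is independent of $g_{j-1}$, and $R\cap S$ is an $\alpha u$-mask. The right side therefore has expectation $\mathbb E K_{\alpha u}(p,g_{j-1})$. For the analysis only, add a step $n+1$ with a fresh mask. Summing over $j=1,\dots,n+1$ gives

$$\sum_{j=0}^n\mathbb E K_{\alpha u}(p,g_j)\le K_u(p,g_0).$$

By convexity, the average $g$ satisfies $\mathbb E K_{\alpha u}(p,g)\le K_u(p,g_0)/(n+1)$. Applying this to the $k$ stages gives $\mathbb E K_{\alpha^k}(p,\hat p)\le D/(n+1)^k$, and $n+1\ge I/k$. If $k\le\beta$, then $\eta\le\alpha^k$, so (1) and Lemma 7 give the bound on the denoising error. ∎

For $k=1$ with estimated views, the update is $g_j(x)=g_{j-1}(x)\tilde p_S(x_S)/(g_{j-1})_S(x_S)$. Hence

$$\mathrm{KL}(p\|g_{j-1})-\mathrm{KL}(p\|g_j)=\mathrm{KL}(p_S\|(g_{j-1})_S)-\mathrm{KL}(p_S\|\tilde p_S).$$

The same summation gives $D/(I+1)+\delta$.

## C Proof of Theorem 2

**Step 1: reduction to a prior.** Consider all rules that assign a law $\hat p$ on $\mathcal X^m$ to each possible observation. They form a product of simplices, which is a compact convex Hausdorff space.

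For fixed $p$ there are finitely many possible observations. The risk $\mathbb E\,\mathrm{KL}(p^\sigma\|\hat p^\sigma)$ is therefore a finite sum, and it is finite, convex and lower semicontinuous in the rule. Its average under a finitely supported prior is affine in the prior.

Fan's (1953) minimax theorem allows the minimum and supremum to be exchanged for a real function that is convex and lower semicontinuous on a compact convex set and concave in its other argument. It thus suffices to bound the Bayes risk for every finitely supported prior on the class. Let $P$ be drawn from such a prior.

**Step 2: batch informations.** Extend the masks to an infinite independent sequence, and let $V_s=(P_{S_1},\dots,P_{S_s})$. Let $Z$ be a batch of $2^j$ independent samples from $P$. We regard $Z$ as a vector whose coordinate $e$ lists the $2^j$ values at site $e$. For a fresh $u$-mask $R$, put

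$$\varphi_j(s,u)=\mathrm{MI}(P;Z_R\mid V_s).$$

Given the masks, $V_s$ is a function of $P$, so $\varphi_j$ is nonincreasing in $s$. By Lemmas 6 and 7, the Bayes risk is at most $\varphi_0(I,\eta)$.

If $Z^0,Z^1$ are two batches that are independent given $P$, then

$$\mathrm{MI}(Z^0_R;Z^1_R\mid V_s)=2\varphi_j(s,u)-\varphi_{j+1}(s,u).\tag{4}$$

In particular, $\varphi_j\le2^j\varphi_0$. The posterior mean minimizes expected KL divergence, so Theorem 1 with $J$ views gives

$$\varphi_j(J,\alpha^k)\le2^jD(k/J)^k.\tag{5}$$

**Step 3: applying Lemma 9.** Put $b=\beta-k+1\in(1,2)$. Let $A$ be a fresh $\alpha^{k-1}$-mask and $S_0$ a fresh $\alpha$-mask. Condition on $A$, on the first $s$ masks and on $V_s$. Batches $Z^0,Z^1,\dots$ that are independent given $P$ remain exchangeable.

Apply Lemma 9 to their restrictions to $A$, with the masks $A\cap S_0,A\cap S_{s+1},A\cap S_{s+2},\dots$, and average over the conditioning.

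On the left side, $R$ is an $\eta$-mask of all the sites, because $\alpha^{k-1}\alpha^b=\eta$. Keep only $Z^1_R$, and use $\Pr(\Pi_t\ge1)\ge\frac12\min(t,1)$. By (4), the left side is at least

$$\frac{c_b}2\big(2\varphi_j(s,\eta)-\varphi_{j+1}(s,\eta)\big),\qquad c_b=\int_0^\infty\min(t,1)\frac{dt}{t^b}.$$

On the right side, suppose that $\Pi_t=n$. Given $V_{s+n}$, the $n$ masked batches are independent of $(P,Z^0)$. Their information about $Z^0_{A\cap S_0}$ is therefore at most

$$\mathrm{MI}(Z^0_{A\cap S_0};V_{s+n}\mid V_s)=\varphi_j(s,\alpha^k)-\varphi_j(s+n,\alpha^k).$$

The sum of these differences over $s=J,\dots,2J-1$ is at most $\min(n,J)\,\varphi_j(J,\alpha^k)$. Also,

$$\mathbb E\min(\Pi_t,J)\le\min(t,J),\qquad\int_0^\infty\min(t,J)\frac{dt}{t^b}=c_bJ^{2-b}.$$

Combining the two sides with (5) gives

$$\sum_{s=J}^{2J-1}\big(2\varphi_j(s,\eta)-\varphi_{j+1}(s,\eta)\big)\le2^{j+1}k^kD\,J^{1-\beta}.\tag{6}$$

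**Step 4: summing over batch sizes.** Divide (6) by $2^{j+1}J$ and sum over $j=0,\dots,L-1$. The sum telescopes. Since $I\ge2J$, monotonicity in $s$ yields

$$\varphi_0(I,\eta)\le k^kLD\,J^{-\beta}+2^{-L}\varphi_L(J,\eta).$$

The counts of the at most $Q^m$ possible values are sufficient for $P$. Hence $\varphi_L\le Q^m\log(2^L+1)\le Q^m(L+1)$. The last term is thus at most $(L+1)J^{-\beta}\le2LDJ^{-\beta}$, which proves the first claim.

For a finite class, use $\varphi_L\le H(P)\le\log|\mathcal P|$ instead. ∎

## D Proof of Theorem 3

To make the complete samples unhelpful, we attach to each sample a label that survives the noise, and let the parities depend on the label.

**Construction.** Let $M=2N+2$. By Hoeffding's inequality, a Hamming ball of radius $m_0/4$ contains at most a fraction $e^{-m_0/8}$ of $\{\pm1\}^{m_0}$. A greedy choice therefore gives $M$ codewords at pairwise distance at least $m_0/4$. After noise is added, nearest-codeword decoding fails with probability at most $Me^{-m_0U^2/(8\sigma^2)}\le1/2$.

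Under $q$, the first $m_0$ sites hold the codeword of a uniform label $\ell\in\{1,\dots,M\}$. The other sites are independent uniform signs. Among them choose $B=\lfloor D\rfloor$ disjoint sets $T_1,\dots,T_B$ of size $d$.

For $\theta\in\{\pm1\}^{M\times B}$, define $p_\theta$ in the same way, except that $T_j$ holds a block of parity $\theta_{\ell j}$. Then $\mathrm{KL}(p_\theta\|q)=B\log2\le D$. Give $\theta$ the uniform prior.

**Side information.** Let $O$ consist of:

- the masks;
- each column $\theta_{\cdot j}$ for which $T_j$ lies inside some mask;
- the labels of the $N$ samples and the corresponding rows of $\theta$.

By Lemma 8, the views are functions of $O$. The samples can be generated from $O$ and independent randomness. Given $O$, the unrevealed entries of $\theta$ are independent and uniform.

Let $Y^0$ be the noisy label region of a fresh sample, and let $Y^j$ be its noisy block $T_j$. Lemma 6 and the independence of the columns give

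$$\mathcal M(I,N)\ge\mathrm{MI}(\theta;Y_\sigma\mid O)\ge\sum_{j=1}^B\mathrm{MI}(\theta_{\cdot j};Y^0,Y^j\mid O).$$

**One column.** Let $\pi_\ell$ be the posterior probability of label $\ell$ given $Y^0$. Given column $j$, the density of $(Y^0,Y^j)$ with respect to its law under $q$ is

$$1+\tau_{T_j}\sum_\ell\pi_\ell\,\theta_{\ell j}.$$

Given only $O$, the density has the same form, with the unrevealed entries replaced by zero. Both densities lie in $[0,2]$, where $a\log(a/a')-a+a'\ge(a-a')^2/4$. An unrevealed column therefore contributes at least

$$\frac{\eta^d}4\sum_{\ell\text{ not sampled}}\mathbb E\pi_\ell^2.$$

The decoding bound gives $\sum_\ell\mathbb E\pi_\ell^2\ge(\mathbb E\max_\ell\pi_\ell)^2\ge1/4$. Each label is unsampled with probability at least $1-N/M\ge1/2$. Independently, each column is unrevealed with probability at least $1-I\alpha^d\ge1/2$. Hence $\mathcal M(I,N)\ge B\eta^d/64$.

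Finally, $B\ge D/2$ and $\eta^d=\alpha^{\beta d}\ge\eta(2I)^{-\beta}$. ∎

## E Proof of Theorem 4

**Construction.** Since $\eta>\alpha$, we can fix $d\ge2$ with $\kappa:=\eta^d\ge16\alpha^d$. Put

$$B=\lfloor m/d\rfloor,\qquad r=\Big\lfloor\frac{\kappa B}{4\log2}\Big\rfloor,\qquad M=2N+2,\qquad w=\frac D{B\log2}.$$

For small enough $c$ and large enough $C$, the hypotheses imply

$$w\le1,\qquad2Ie^{-3\kappa B/16}\le\tfrac12,\qquad\log(eMB)\le\kappa B/32.\tag{7}$$

Let $q$ be uniform on $\{\pm1\}^m$, and fix $B$ disjoint sets of $d$ sites. Draw a matrix $G\in\mathbb F_2^{B\times r}$ and vectors $\theta_1,\dots,\theta_M\in\mathbb F_2^B$ independently and uniformly. They define a law $P$ as follows.

- With probability $1-w$, set $\ell=0$ and draw from $q$.
- Otherwise, draw $\ell\in\{1,\dots,M\}$ and $z\in\mathbb F_2^r$ uniformly. Fill set $j$ with a block of parity $(-1)^{(\theta_\ell+Gz)_j}$, and fill the remaining sites with uniform signs.

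The label $\ell$ is latent here. By convexity, $\mathrm{KL}(P\|q)\le wB\log2=D$.

**The views reveal nothing.** Call a mask *blind* if the rows of $G$ indexed by the blocks it fully contains are linearly independent. The parities of those blocks are then uniform for every $\theta$. By Lemma 8, a blind mask $S$ has $P_S=q_S$.

Any $t$ given rows are dependent with probability at most $2^{t-r}$. Let $t$ be the number of blocks inside a given mask. Since $2^t$ counts the collections of blocks that lie inside it,

$$\mathbb E\,2^t\le(1+\alpha^d)^B\le e^{\kappa B/16}.$$

Also $2^{-r}\le2e^{-\kappa B/4}$. By (7), all $I$ masks are blind with probability at least $1/2$.

Let $O$ contain $G$, the masks, the labels of the $N$ samples, and the vectors $\theta_\ell$ for those labels. If some mask is not blind, let $O$ also contain all of $\theta$. The learner's data can be generated from $O$. Given $O$, the unrevealed vectors are independent and uniform.

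**The noisy data depend on the unrevealed vectors.** Let $\ell$ be the label of a fresh sample. Lemma 6 gives

$$\mathcal M(I,N)\ge\mathrm{MI}(\theta;Y_\sigma\mid O)\ge\mathrm{MI}(\theta;Y_\sigma\mid\ell,O)-H(\ell).$$

Condition on $O$ and on a label $\ell\ne0$ whose vector is unrevealed. Then $v=\theta_\ell+Gz$ is uniform, so the blocks are independent. By Lemma 8,

$$\mathrm{MI}(\theta_\ell;Y_\sigma)\ge\mathrm{MI}(\theta_\ell,z;Y_\sigma)-H(z)=\mathrm{MI}(v;Y_\sigma)-r\log2\ge\frac{\kappa B}4.\tag{8}$$

This case has probability at least $w/4$. Since $D\ge1$, we have $1/w\le B$, and so

$$H(\ell)\le w\log(eM/w)\le w\log(eMB)\le w\kappa B/32.$$

Therefore

$$\mathcal M(I,N)\ge\frac{w\kappa B}{16}-\frac{w\kappa B}{32}\ge\frac{\kappa D}{32}.\qquad∎$$

## F Proof of Theorem 5

Put $\alpha'=(1+\alpha)/2$ and $\varepsilon=(1-\alpha')/2$. Choose $n_0$ so that a uniform sign, repeated on $n_0$ sites, has mutual information at least $(1-\varepsilon)\log2$ with its noisy version.

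Group the sites according to which masks contain them. There are at most $2^I$ groups. Cut each group into as many chunks of $n_0$ sites as possible, and fix the leftover sites at $+1$. The number $B$ of chunks is at least $m/n_0-2^I$. For small $c$, this gives $\alpha'B\ge\alpha m/n_0$. Each mask thus contains at most $\alpha'B$ chunks and is disjoint from the others.

Under $q$, each chunk repeats an independent uniform sign. Let $r=\lceil\alpha'B+\log_2I\rceil+1$. Since $I2^{\alpha'B-r}\le1/2$, there is a matrix $G\in\mathbb F_2^{B\times r}$ whose rows indexed by the chunks of any one mask are linearly independent.

Under $p_\theta$, the chunks repeat the signs $(-1)^{(\theta+Gz)_j}$, with $z$ uniform. Every view of $p_\theta$ equals the corresponding view of $q$, and $\mathrm{KL}(p_\theta\|q)\le B\log2\le m$.

Give $\theta\in\mathbb F_2^B$ the uniform prior. By Lemma 6 and the argument in (8), the expected error is at least

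$$\big((1-\varepsilon)B-r\big)\log2\ge(\varepsilon B-\log_2I-2)\log2\ge\Big(\frac{\varepsilon\alpha}{n_0}-c\Big)m\log2.$$

The last step uses $\log_2I+2\le2^I\le cm$. For small enough $c$, the right side is at least $cm$. ∎
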